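\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.2in,bottom=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{breakcites}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\mloc}{M^{\mathrm{loc}}}
\newcommand{\crit}{\delta_\varepsilon^*}
\newcommand{\qe}{q_\varepsilon}

\title{A Short Proof of the Minimax Rate for Constrained Robust\\
Gaussian Mean Estimation Near the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

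\begin{abstract}
Suppose that a Gaussian mean lies in a star-shaped set of diameter
$d\le\infty$, and that an adversary replaces up to $k=\varepsilon N<N/2$ of
the $N$ observations. Peng and Neykov showed that the minimax squared
$\ell_2$ risk is
\begin{align*}
  \risk\asymp\Big(\delta_\varepsilon^{*2}\vee
  \sigma^2\varepsilon^2\log\frac{e}{1-2\varepsilon}\Big)\wedge d^2,
\end{align*}
where $\crit$ is the critical radius of the local entropy at sample size
$N-2k$. We give a short, self-contained proof. The upper bound uses one
Le Cam--Birg\'e tournament on one net, with no tree and no localization.
Both terms of the lower bound come from one coupling inequality. The
argument is the same for bounded and unbounded sets and for every
$\varepsilon\in[0,1/2)$, and it allows any constant $c\ge2$ in the
definition of the local entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

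A location parameter can be recovered from corrupted data only while the
clean observations form a majority. For a Gaussian mean under a star-shaped
constraint, \cite{PrN} found the minimax rate when the corrupted fraction
$\varepsilon$ keeps a fixed distance from $1/2$, and \cite{PeN} found it for
all $\varepsilon<1/2$. The proof of the latter result is long. It takes over
the multiscale estimator of \cite{PrN}, quotes the theorems of that paper
for small $\varepsilon$, and reopens their proofs to follow the constants as
$\varepsilon\uparrow1/2$. This note proves the whole result from first
principles in a few pages.

\subsection{Problem Setup}

\begin{definition}[Corrupted Gaussian Location Model]\label{def:model}
Fix a nonempty set $K\subseteq\R^n$, a noise level $\sigma>0$, and integers
$N,k$ with $0\le k<N/2$. For an unknown $\mu\in K$, the clean observations
$\tilde X_1,\dots,\tilde X_N$ are independent with law
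$P_\mu:=\mathcal N(\mu,\sigma^2I_n)$. A possibly randomized adversary
$\mathcal C$, who knows $\mu$, the clean observations and the estimator,
changes at most $k$ of the observations. The statistician sees the result,
$X=(X_1,\dots,X_N)$.
\end{definition}

The quantity of interest is
\begin{align*}
  \risk:=\inf_{\hat\mu}\sup_{\mu\in K}\sup_{\mathcal C}
  \E_{\mu,\mathcal C}\|\hat\mu(X)-\mu\|^2,
\end{align*}
where the estimator may use $K,N,k$ and $\sigma$.

\subsection{Notation}

The norm is Euclidean, $B(x,r)$ is the closed ball, and $d\in[0,\infty]$ is
the diameter of $K$. The symbols $\vee$ and $\wedge$ stand for maximum and
minimum, and $\asymp$ for equality up to positive factors that do not depend
on $n,N,k,\sigma,K$. With $\Phi$ the standard normal distribution function,
put
\begin{align*}
  \varepsilon:=\frac kN,\qquad m:=N-2k,\qquad
  \qe:=\Phi^{-1}\Big(\frac12+\varepsilon\Big),\qquad
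  H(x):=-\log\big(2\Phi(-x)\big)\quad(x\ge0).
\end{align*}
Thus $H(0)=0$ and
\begin{align}\label{eq:q}
  e^{-H(\qe)}=1-2\varepsilon=m/N.
\end{align}

\begin{definition}[Star-Shaped Set]
The set $K$ is star-shaped, with center $x^*\in K$, if
$x^*+t(x-x^*)\in K$ whenever $x\in K$ and $t\in[0,1]$.
\end{definition}

\begin{definition}[Local Metric Entropy]
An $r$-packing of a set is a subset whose distinct points are at distance at
least $r$. For $r>0$ and $c>1$, let $\mloc(r,c)$ be the supremum, over
$\nu\in K$, of the sizes of the $(r/c)$-packings of $K\cap B(\nu,r)$. The
local metric entropy is $\log\mloc(r,c)$, taken to be $0$ at $r=0$.
\end{definition}

\subsection{Related Work}

The estimator of \cite{PeN} descends a pruned tree of local packings, a
construction that originates in \cite{Ney} and was developed in \cite{PrN}.
At each node it runs a tournament of the kind introduced by \cite{LeCam} and
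\cite{Bir83}. For unbounded $K$ it first localizes the mean and then selects
one tree from a forest. This is the only earlier proof of the full theorem
that we know. We return to the original single-net form of the tournament,
which is the T-estimator of \cite{Bir06}. Its selection rule and its analysis
by summing over shells are due to Le Cam and Birg\'e. The majority test, and
the two facts about star-shaped sets that we need, are from
\cite[Definition 3.4, Lemmas 1.3 and 1.4]{PrN}.

The closest later work is \cite{Ham}, which obtains sharp rates on balls and
subspaces under anisotropic noise. Its upper bound for general compact sets
uses a global net, can lose a logarithm, and need not apply near breakdown
(see Remark 6.2 there). It does contain versions of two of our steps. Its
inequality (35) is, up to constants, the binomial bound behind our
Lemma~\ref{lem:test}, and is proved in four cases. Its Theorem 5.2 gives the
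contamination lower bound, treating $\varepsilon\le3/8$ and
$\varepsilon>3/8$ separately. We avoid these distinctions by working with the
Gaussian hazard rate $H'$, a tool used for order statistics by \cite{BT}.

In the lower bound, the idea of redrawing the mean from its posterior given
$N-2k$ observations belongs to \cite[Lemma 2.1]{PeN}. Letting two adversaries
meet halfway between coupled samples is the device of
\cite[Theorem 5.1 and Section 8.3]{Ham}; see \cite{ASZ} for earlier Hamming
couplings in robust testing. Lemma~\ref{lem:coupling} is a common form of
these arguments. The use of second moments of likelihood ratios in place of
Fano's inequality is also well known; see \cite{Gun}.

\subsection{Contributions and Organization}

The rate is that of Peng and Neykov, and our contribution is the proof. It
makes three simplifications.
\begin{itemize}
\item[(i)] The local entropy at a single scale controls the size of a net in
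  all larger balls, so one tournament suffices even when the net is
  infinite. This removes the tree, its pruning and its stopping rules, along
  with the entire treatment of unbounded sets.
\item[(ii)] Both bounds are proved in terms of the quantile $\qe$, using only
  that $H$ is convex and $H'(x)\asymp1+x$. This removes the calibration of
  constants and every split into ranges of $\varepsilon$ or $N$. The
  fixed-gap rate of \cite{PrN} is no longer an input.
\item[(iii)] We bound directly the probability that two posterior draws
  coincide. The bound is useful already for two hypotheses, so small entropy
  needs no separate argument and $c$ need not be large.
\end{itemize}
No result of the papers above is assumed. Beyond calculus, we use maximal
couplings and the inequalities of Markov, Chebyshev, Jensen and Minkowski.

Section~\ref{sec:main} states the theorem and the steps of its proof, and
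Section~\ref{sec:discussion} comments on them. Appendix~\ref{app:useful}
collects elementary facts, Appendix~\ref{app:lower} proves the lower bound,
and Appendix~\ref{app:upper} proves the upper bound.

\section{Main Results}\label{sec:main}

\begin{theorem}[Minimax Rate]\label{thm:main}
Fix $c\ge2$. In the model of Definition~\ref{def:model}, let $K$ be
star-shaped, bounded or not, and set
\begin{align*}
  \crit:=\sup\Big\{r\ge0:\ (1-2\varepsilon)\frac{Nr^2}{\sigma^2}
  \le\log\mloc(r,c)\Big\}.
\end{align*}
Then, for all $0\le k<N/2$ and with constants depending only on $c$,
\begin{align*}
  \risk\asymp\Big(\delta_\varepsilon^{*2}\vee
  \sigma^2\varepsilon^2\log\frac{e}{1-2\varepsilon}\Big)\wedge d^2.
\end{align*}
\end{theorem}

For sufficiently large $c$ this is \cite[Theorem 2.1]{PeN}. The logarithmic
term enters our proof only through the next comparison, which is proved in
Appendix~\ref{app:useful}.

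\begin{proposition}\label{prop:q}
Uniformly over $\varepsilon\in[0,1/2)$, we have
$\qe^2\asymp\varepsilon^2\log\frac{e}{1-2\varepsilon}$.
\end{proposition}

Dividing the data and $K$ by $\sigma$ divides each of $\sqrt\risk$, $\crit$
and $d$ by $\sigma$. \emph{From Section~\ref{sec:lower} on, we therefore take
$\sigma=1$}, with $K$ star-shaped and $c\ge2$. By Proposition~\ref{prop:q},
it remains to show that
\begin{align}\label{eq:goal}
  \sqrt\risk\asymp(\crit\vee\qe)\wedge d.
\end{align}

\subsection{Examples}

\paragraph{Cones} Suppose that $0\in K$, $K\ne\{0\}$, and $tK=K$ for all
$t>0$. Then $\mloc(r,c)$ has the same value $M_K$ for all $r>0$, and
\begin{align*}
  \risk\asymp\frac{\sigma^2\log M_K}{N-2k}\vee
  \sigma^2\varepsilon^2\log\frac{e}{1-2\varepsilon}.
\end{align*}

\paragraph{Unconstrained Case} For $K=\R^n$, comparing volumes gives
$c^n\le M_K\le(1+2c)^n$, so the first term is of order $\sigma^2n/(N-2k)$.
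Sparse vectors and the $\ell_1$ and $\ell_2$ balls are worked out in
\cite[Section 2.1]{PeN}.

\subsection{Lower Bound}\label{sec:lower}

If two clean samples agree in at least $m=N-2k$ positions, then $k$ changes
to each make them identical. The next lemma turns this into a risk bound.
Call a random pair $(\theta,Y)$ a \emph{clean experiment} if $\theta$ takes
finitely many values in $K$ and the conditional law of $Y$ given $\theta$ is
$P_\theta^{\otimes N}$.

\begin{lemma}[Coupling Inequality]\label{lem:coupling}
Let $(\theta,Y)$ and $(\theta',Y')$ be clean experiments on one probability
space, and let $A:=|\{i:Y_i=Y_i'\}|$. Then
\begin{align*}
  \risk\ge\frac14\,\E\big[\|\theta-\theta'\|^2\,\one\{A\ge m\}\big].
\end{align*}
\end{lemma}

\paragraph{Information Theoretic Component} In the first application, the
two samples share their first $m$ observations. The two means are
conditionally independent posterior draws from a local packing.

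\begin{lemma}[Entropy Lower Bound]\label{lem:entropy}
If $r>0$ and $mr^2\le\log\mloc(r,c)$, then $\risk\ge r^2/(80c^2)$.
\end{lemma}

\paragraph{Contamination Component} In the second application, the means are
fixed and the observations are maximally coupled one by one.

\begin{lemma}[Two-Point Lower Bound]\label{lem:twopoint}
If $\theta,\theta'\in K$ and $\|\theta-\theta'\|\le\qe$, then
$\risk\ge\frac3{16}\|\theta-\theta'\|^2$.
\end{lemma}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
We have
\begin{align*}
  \risk\ge\frac{\delta_\varepsilon^{*2}}{80c^2}\vee
  \frac3{16}\Big(\qe\wedge\frac d3\Big)^2.
\end{align*}
\end{theorem}

Since $\crit\vee(\qe\wedge d)\ge(\crit\vee\qe)\wedge d$, this is the lower
half of \eqref{eq:goal}.

\subsection{Upper Bound}\label{sec:upper}

Fix $\rho>8\crit\vee\qe$, and let $S$ be a $\rho$-packing of $K$ that is
maximal under inclusion. Every point of $K$ is within $\rho$ of a point of
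$S$. Each ball contains finitely many points of $S$, so $S$ is countable.

For $\nu,\nu'\in S$, write $\nu'\succeq\nu$ if
$\|X_i-\nu'\|\le\|X_i-\nu\|$ for at least $N/2$ indices $i$. Define
\begin{align*}
  T(\nu):=\sup\{\|\nu'-\nu\|:\ \nu'\in S,\ \nu'\succeq\nu\}\in[0,\infty],
  \qquad \hat\mu:=\operatorname*{arg\,min}_{\nu\in S}T(\nu),
\end{align*}
with ties resolved by a fixed enumeration of $S$. At least one of
$\nu'\succeq\nu$ and $\nu\succeq\nu'$ always holds, so
\begin{align}\label{eq:T}
  \|\nu-\nu'\|\le T(\nu)\vee T(\nu')\qquad\text{for all }\nu,\nu'\in S.
\end{align}
The minimum is attained: this is trivial if $T\equiv\infty$, and if
$T(\nu)<\infty$, then \eqref{eq:T} puts every $\nu'$ with $T(\nu')\le T(\nu)$
in the finite set $S\cap B(\nu,T(\nu))$. As $S$ is countable, $\hat\mu$ is
measurable.

The analysis weighs the number of competitors at a given distance against
the chance that one of them wins its comparison.

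\begin{lemma}[Growth of the Net]\label{lem:count}
For every $\nu\in K$ and every integer $j\ge1$,
\begin{align*}
  |S\cap B(\nu,c^j\rho)|\le\mloc(\rho,c)^j.
\end{align*}
\end{lemma}

\begin{lemma}[Majority Test]\label{lem:test}
Let $\mu\in K$ and $\nu_0,\nu\in S$ satisfy $\|\mu-\nu_0\|\le\rho$ and
$\|\nu-\nu_0\|\ge8\rho$. Then, for every adversary,
\begin{align*}
  \Pp_{\mu,\mathcal C}(\nu\succeq\nu_0)\le
  \exp\big(-m\|\nu-\nu_0\|^2/256\big).
\end{align*}
\end{lemma}

\begin{theorem}[Minimax Upper Bound]\label{thm:upper}
For every $\mu\in K$ and every adversary,
$\E_{\mu,\mathcal C}\|\hat\mu-\mu\|^2\le83\rho^2$. Moreover,
\begin{align*}
  \risk\le83\,(8\crit\vee\qe)^2\wedge d^2.
\end{align*}
\end{theorem}

This is the upper half of \eqref{eq:goal}, so Theorems~\ref{thm:lower}
and~\ref{thm:upper} together give Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

The proof shows why the same two quantities appear in both bounds. Two
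samples can be confused once they agree in $N-2k$ positions, and a false
candidate can win a vote only with the support of $(N-2k)/2$ clean
observations. The quantile $\qe$ is the distance from the mean at which a
halfspace contains that many clean observations on average. The star shape
is needed only to make the local entropy monotone and to supply two points at
a prescribed distance.

The spacing $\rho$ depends on $k$ and $\sigma$. The definition of $\risk$
permits this, and the stopping rule of \cite{PeN} depends on them too. For
bounded $K$ and $\varepsilon$ away from $1/2$, the tree estimator of
\cite{PrN} needs neither parameter. That additional property is not part of
Theorem~\ref{thm:main}, and we do not claim it for $\hat\mu$. We also make no
claim of computational efficiency.

\section*{Declaration of AI Use}

This note, including its proofs, was written by an AI system.

\appendix

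\section{Useful Properties}\label{app:useful}

\begin{lemma}[Useful Properties]\label{lem:useful}\leavevmode
\begin{itemize}
\item[(i)] On $r>0$, the function $\mloc(r,c)$ is non-increasing and at most
  $(1+2c)^n$. In particular, the supremum defining it is attained, and
  $\crit<\infty$.
\item[(ii)] On $[0,\infty)$, the function $H$ is convex and
  $(1+x)/2\le H'(x)\le3(1+x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $t\in(0,1]$, the map $x\mapsto x^*+t(x-x^*)$ sends $K$ into $K$ and
multiplies all distances by $t$. Hence $\mloc(tr,c)\ge\mloc(r,c)$. The open
balls of radius $r/(2c)$ around the points of an $(r/c)$-packing of
$B(\nu,r)$ are disjoint and lie in $B(\nu,r+r/(2c))$. Comparing volumes gives
the bound.

(ii) With $\phi=\Phi'$,
\begin{align*}
  \frac1{H'(x)}=\int_0^\infty\frac{\phi(x+y)}{\phi(x)}\,dy
  =\int_0^\infty e^{-xy-y^2/2}\,dy.
\end{align*}
The integral decreases in $x$, so $H$ is convex. It is at most
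$\sqrt e/(1+x)$, because $y^2/2\ge y-1/2$. It is at least $1/(e(1+x))$,
because the integrand is at least $1/e$ for $y\le1/(1+x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
Let $L:=H(\qe)$. Integrating the bounds of Lemma~\ref{lem:useful}(ii) gives
$L\asymp\qe(1+\qe)$, and hence $1+L\asymp(1+\qe)^2$. By \eqref{eq:q},
$2\varepsilon=1-e^{-L}\asymp L/(1+L)$. Therefore
\[
  \varepsilon^2\log\frac e{1-2\varepsilon}=\varepsilon^2(1+L)
  \asymp\frac{L^2}{1+L}\asymp\qe^2.\qedhere
\]
\end{proof}

\section{Proof of Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
On $\{A\ge m\}$, the samples $Y$ and $Y'$ differ in $N-A\le2k$ positions.
Let $X=X'$ be the sample that follows $Y'$ in the first $k\wedge(N-A)$ of
these positions and follows $Y$ elsewhere. On $\{A<m\}$, put $X=Y$ and
$X'=Y'$.

In both cases $X$ differs from $Y$ in at most $k$ positions. So, for each
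value of $\theta$, drawing $X$ from its conditional law given $(\theta,Y)$ is
an admissible adversary. The same holds for $X'$ given $(\theta',Y')$. The
worst-case risk of any estimator $\hat\mu$ is thus at least
\begin{align*}
  \frac12\,\E\big[\|\hat\mu(X)-\theta\|^2+\|\hat\mu(X')-\theta'\|^2\big]
  \ge\frac14\,\E\big[\|\theta-\theta'\|^2\,\one\{A\ge m\}\big].
\end{align*}
Here we used that $X=X'$ on $\{A\ge m\}$, and that
$\|z-\theta\|^2+\|z-\theta'\|^2\ge\|\theta-\theta'\|^2/2$ for every $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $M:=\mloc(r/2,c)$. By Lemma~\ref{lem:useful}(i), $M\ge e^{mr^2}>1$, and
so $M\ge2$ because $M$ is an integer. Choose $\nu\in K$ and points
$\mu_1,\dots,\mu_M\in K\cap B(\nu,r/2)$ at mutual distances at least
$r/(2c)$.

Draw $V$ uniformly from $\{1,\dots,M\}$, and then $Z$ from
$P_{\mu_V}^{\otimes m}$. Given $(V,Z)$, draw $V'$ from the conditional law of
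$V$ given $Z$. Then $(V',Z)$ has the same law as $(V,Z)$. Extend $Z$ to $Y$
by $2k$ fresh draws from $P_{\mu_V}$, and to $Y'$ by $2k$ fresh draws from
$P_{\mu_{V'}}$. Both $(\mu_V,Y)$ and $(\mu_{V'},Y')$ are clean experiments,
and $A\ge m$ always. Lemma~\ref{lem:coupling} gives
\begin{align}\label{eq:collision}
  \risk\ge\frac{r^2}{16c^2}\,\Pp(V\ne V').
\end{align}

Let $Q:=P_\nu^{\otimes m}$, and let $f_v$ be the density of
$P_{\mu_v}^{\otimes m}$ with respect to $Q$. A Gaussian integral gives
\begin{align*}
  \E_Qf_v^2=e^{m\|\mu_v-\nu\|^2}\le e^{mr^2/4}\le M^{1/4}.
\end{align*}
The $Q$-density of $Z$ is $M^{-1}\sum_wf_w$. Given $Z$, the indices $V$ and
$V'$ are independent, and each equals $v$ with probability $f_v/\sum_wf_w$.
Using $\sum_vf_v\ge(\sum_vf_v^2)^{1/2}$ and then Jensen's inequality,
\begin{align*}
  \Pp(V=V')=\frac1M\,\E_Q\frac{\sum_vf_v^2}{\sum_vf_v}
  \le\frac1M\Big(\sum_v\E_Qf_v^2\Big)^{1/2}
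  \le M^{-3/8}\le2^{-3/8}<\frac45.
\end{align*}
Substituting into \eqref{eq:collision} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Let $t:=\|\theta-\theta'\|$, and let $(Y_i,Y_i')$, $i=1,\dots,N$, be
independent maximal couplings of $P_\theta$ and $P_{\theta'}$. Then
$A\sim\mathrm{Binomial}(N,b)$, where $b$ is the integral of the minimum of
the two densities. Since $H$ is increasing and convex with $H(0)=0$,
\begin{align*}
  b=2\Phi(-t/2)=e^{-H(t/2)}\ge e^{-H(\qe)/2}=\sqrt{m/N}.
\end{align*}
With $g:=\E A-m$, it follows that $\operatorname{Var}A=Nb-Nb^2\le g$. In
particular $g\ge0$, and Chebyshev's inequality gives
\begin{align*}
  \Pp(A\le m-1)\le\frac{g}{(g+1)^2}\le\frac14.
\end{align*}
Lemma~\ref{lem:coupling} now yields $\risk\ge3t^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first term follows by taking the supremum over $r$ in
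Lemma~\ref{lem:entropy}. For the second, note that
$\sup_{x\in K}\|x-x^*\|\ge d/2$. Some segment of $K$ starting at $x^*$
therefore contains a point at distance exactly $\qe\wedge(d/3)$ from $x^*$.
Apply Lemma~\ref{lem:twopoint} to this point and $x^*$.
\end{proof}

\section{Proof of Upper Bound}\label{app:upper}

Throughout this appendix, $M:=\mloc(\rho,c)$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use induction on $j$, together with Lemma~\ref{lem:useful}(i). The set
$S\cap B(\nu,c\rho)$ is a $\rho$-packing of $K\cap B(\nu,c\rho)$, so it has
at most $\mloc(c\rho,c)\le M$ points. Next, a largest $c^j\rho$-packing of
$K\cap B(\nu,c^{j+1}\rho)$ has at most $\mloc(c^{j+1}\rho,c)\le M$ points.
The balls of radius $c^j\rho$ around these points cover
$K\cap B(\nu,c^{j+1}\rho)$, and by induction each contains at most $M^j$
points of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
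Write $\nu-\nu_0=8yu$, where $\|u\|=1$ and $y\ge\rho>\qe$. Any $x$ with
$\|x-\nu\|\le\|x-\nu_0\|$ satisfies $\langle u,x-\nu_0\rangle\ge4y$, and
hence $\langle u,x-\mu\rangle\ge4y-\rho\ge\qe+2y$. At most $k$ observations
were changed. So, whatever the adversary does, $\nu\succeq\nu_0$ implies
\begin{align*}
  W:=|\{i:\langle u,\tilde X_i-\mu\rangle\ge\qe+2y\}|
  \ge\frac N2-k=\frac m2.
\end{align*}
By Lemma~\ref{lem:useful}(ii),
\begin{align*}
  H(\qe+2y)-H(\qe)\ge\int_0^{2y}\frac{1+x}2\,dx=y+y^2=:h.
\end{align*}
The count $W$ is binomial, and by \eqref{eq:q} its mean is
$\frac N2e^{-H(\qe+2y)}\le\frac m2e^{-h}$. Since
$\E e^{hW}\le\exp((e^h-1)\E W)$, Markov's inequality gives
\begin{align*}
  \Pp\Big(W\ge\frac m2\Big)\le\exp\Big(-\frac m2\big(h-1+e^{-h}\big)\Big).
\end{align*}
The inequality $\tanh(h/2)\le h/2$ rearranges to $e^{-h}\ge(2-h)/(2+h)$.
Therefore
\begin{align*}
  h-1+e^{-h}\ge\frac{h^2}{2+h}=\frac{y^2(1+y)^2}{2+y+y^2}\ge\frac{y^2}2,
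\end{align*}
and the probability is at most
$\exp(-my^2/4)=\exp(-m\|\nu-\nu_0\|^2/256)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\mu\in K$, an adversary, and $\nu_0\in S$ with $\|\mu-\nu_0\|\le\rho$.
If $M=1$, then Lemma~\ref{lem:count} gives $S=\{\nu_0\}$ and the error is at
most $\rho$. So assume $M\ge2$. Since $\rho/8>\crit$,
\begin{align}\label{eq:rho}
  \log M\le\log\mloc(\rho/8,c)<m\rho^2/64.
\end{align}

For integers $j\ge8$, let
$S_j:=\{\nu\in S:j\rho\le\|\nu-\nu_0\|<(j+1)\rho\}$. As $j+1\le c^j$,
Lemma~\ref{lem:count} gives $|S_j|\le M^j$. By Lemma~\ref{lem:test} and
\eqref{eq:rho}, each $\nu\in S_j$ satisfies
\begin{align*}
  \Pp(\nu\succeq\nu_0)\le e^{-mj^2\rho^2/256}\le M^{-j^2/4}\le M^{-2j}.
\end{align*}
Bounding the supremum that defines $T(\nu_0)$ by a sum, we obtain
\begin{align*}
  \E\,T(\nu_0)^2
  &\le64\rho^2+\sum_{j\ge8}\sum_{\nu\in S_j}
    \|\nu-\nu_0\|^2\,\Pp(\nu\succeq\nu_0)\\
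  &\le64\rho^2+\rho^2\sum_{j\ge8}(j+1)^22^{-j}
   =\Big(64+\frac{204}{256}\Big)\rho^2\le65\rho^2.
\end{align*}
Since $T(\hat\mu)\le T(\nu_0)$, inequality \eqref{eq:T} gives
$\|\hat\mu-\mu\|\le T(\nu_0)+\rho$. By Minkowski's inequality,
\begin{align*}
  \E\|\hat\mu-\mu\|^2\le(\sqrt{65}+1)^2\rho^2\le83\rho^2.
\end{align*}
Letting $\rho$ decrease to $8\crit\vee\qe$ gives
$\risk\le83(8\crit\vee\qe)^2$. Finally, a constant estimator with value in
$K$ shows that $\risk\le d^2$.
\end{proof}

\end{document}
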